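\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Throughput of Local Priority Rules in Energy Harvesting Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fraction of the capacity region that a routing-scheduling rule guarantees over all multi-flow energy harvesting networks with finite batteries and on-off channels. We consider priority rules: a node that can transmit sends a packet to a shorter queue whenever there is one, and chooses the flow and the neighbor as an arbitrary function of its battery level and the local queue lengths. Stability is required uniformly in the initial state. We prove that a deterministic priority rule guarantees a fraction $\theta$ if and only if there are two potentials $\psi\le\phi$ of the queue length, nondecreasing and with small relative increments, such that the $\psi$-pressure of its decision is asymptotically at least $\theta$ times the largest $\phi$-pressure. Periodic inputs suffice for the converse. The equivalence extends to randomized rules when $\theta>1/2$ and inputs may react to past decisions. The classical criterion, which takes $\psi=\phi$, can certify nothing for a rule whose guarantee is arbitrarily close to one. For rules that maximize a continuous homogeneous link weight vanishing at equal queue lengths, we find the guarantee in closed form and show that it is tight already for two flows and i.i.d.\ inputs.
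\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, backpressure, routing, scheduling, efficiency ratio, converse theorems.
\end{IEEEkeywords}

\section{Introduction}

A node powered by Energy Harvesting (EH) transmits only as often as its surroundings allow, so a transmission spent on the wrong packet is capacity lost. The standard way to choose the packet is the backpressure algorithm \cite{te}, which serves the flow and the neighbor with the largest difference of queue lengths. It was adapted to rechargeable nodes in \cite{ggt,hn}. Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro \cite{source} obtained a whole family of such policies from dual subgradient descent. In that family the pressure is corrected by the battery level, and the decision may be softened into a random one. Since this much can be changed, it is natural to ask what an arbitrary change costs.

Most of what is known consists of sufficient conditions. Queue lengths can be replaced by suitable functions of them without loss \cite{esp,leonardi,wzk}. A policy that always attains a fraction $\theta$ of the largest pressure supports a fraction $\theta$ of the capacity region \cite{ls,gnt}. Published converses are narrower. For single-hop traffic, necessary conditions for full throughput are studied in \cite{zw}, and in \cite{le} for three classes of randomized schedulers. For multi-hop traffic, MaxWeight without downstream information can be unstable \cite{bdw}. The closest antecedent is \cite{jls}, which finds the exact fraction achieved by one policy, greedy maximal scheduling, under single-hop traffic. We borrow from it the idea of a periodic input that makes a policy repeat its poor decisions. In a multi-hop network, however, the packets moved by those decisions remain in the system, and they alter the queues on which later decisions depend.

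In this paper, we characterize the guaranteed fraction for a class of multi-hop rules on which no continuity, monotonicity or scaling property is imposed. Section \ref{sec:model} presents the network model. Section \ref{sec:rules} introduces priority rules, which transmit exactly when backpressure would, but may choose among the shorter next-hop queues in any memoryless way. It also introduces our certificate. If $x$ and $y$ are the queue lengths at the two ends of a link, the certificate requires, up to lower order terms,
\begin{align*}
\E\bigl[\psi(x)-\psi(y)\bigr]_{\text{chosen link}}\ \ge\ \theta\max_{\text{links}}\bigl[\phi(x)-\phi(y)\bigr]^+,\quad \psi\le\phi .
\end{align*}

Section \ref{sec:analysis} proves that a certificate is necessary as well as sufficient for guaranteeing the fraction $\theta$ uniformly in the initial state. This holds for all deterministic priority rules. It also holds for randomized ones if $\theta>1/2$ and the input may react to past decisions. Hence, in these cases, every valid worst-case throughput guarantee has a proof that inspects one node at a time. The statement is similar in spirit to the tightness of smoothness bounds on the price of anarchy \cite{roughgarden}.

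Section \ref{sec:explicit} computes guarantees. For homogeneous link weights we obtain a closed formula, and i.i.d.\ inputs under which the queues grow linearly at any larger load. For instance, the weight $(x-y)(x+y)$ guarantees the whole region, whereas $(x-y)x$ guarantees exactly one half of it. We also find the exact cost of sampling flows in proportion to their pressures, and we show that the second potential cannot be dispensed with. Section \ref{sec:conclusions} concludes.

\section{System Model}
\label{sec:model}

We use the model of \cite{source} with two additions: each node has an on-off channel, and each flow may be restricted to some of the links. Fix integers $K\ge2$ and $B\ge1$. A network has finitely many nodes and at most $K$ flows, each with a destination. Node $i$ keeps a queue $q_i^k[t]$ for each flow $k$ that it carries. This queue has a nonempty set of next hops, which are other nodes carrying $k$ or the destination of $k$. The queue length at a destination is zero. An \emph{option} of a node is one of its queues together with one next hop of that queue.

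In slot $t$, queue $(i,k)$ receives $a_i^k[t]$ new packets. Node $i$ harvests an integer amount of energy $e_i[t]\ge0$ and has channel state $\sigma_i[t]\in\{0,1\}$. These variables form the \emph{input}. The node is \emph{ready} if $\sigma_i[t]=1$ and its battery level $b_i[t]$ is at least one. A ready node may send one stored packet along one option, and the other nodes are silent. With $r_{ij}^k[t]\in\{0,1\}$ denoting the transmissions,
\begin{align}
q_i^k[t+1]&=q_i^k[t]+a_i^k[t]+\sum_j\bigl(r_{ji}^k[t]-r_{ij}^k[t]\bigr),\\
b_i[t+1]&=\min\Bigl\{B,\ b_i[t]-\sum_{k,j}r_{ij}^k[t]+e_i[t]\Bigr\}.
\end{align}

\subsection{Sustainable Inputs and Throughput Guarantees}

A finite battery can overflow, so the mean harvest may overstate what a node can send. Divide time into frames of $T$ slots. Let $M_i$ be the number of transmissions in a frame by a \emph{saturated} copy of node $i$, which starts the frame with an empty battery and transmits whenever it is ready. By induction on the slot, the real battery is never below that of the copy, either before or after the transmission. Thus node $i$ is ready in at least $M_i$ slots of the frame. It also loses at least as much energy to overflow as the copy does, so it sends at most $M_i+B$ packets. Up to this constant, $M_i$ is the capacity of the node.

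Let $\bar a_i^k$ be the arrivals in a frame, and let $\E_f$ denote expectation given the history before that frame. An input is \emph{$T$-sustainable at load $\theta$} if $a_i^k[t]\le T$ always and, for every frame, there are numbers $r_{ij}^k\ge0$ on the options, determined by that history, such that
\begin{align}
\sum_{k,j}r_{ij}^k\le\theta\,\E_fM_i,\qquad
\E_f\bar a_i^k+\frac1T\le\sum_j\bigl(r_{ij}^k-r_{ji}^k\bigr).
\label{eq:sustainable}
\end{align}
It is \emph{sustainable at load $\theta$} if this holds for some $T$. For periodic or bounded i.i.d.\ inputs, this says that the arrival rates divided by $\theta$ lie strictly inside the capacity region. The definition also admits inputs that react to earlier slots, like the stochastic adversaries of \cite{aqt}.

We will verify \eqref{eq:sustainable} through the max-flow min-cut theorem. Assign capacities to the options, with sum at most $\theta\,\E_fM_i$ at node $i$. Then \eqref{eq:sustainable} can be met if every nonempty set $\mathcal S$ of queues of one flow satisfies
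\begin{align}
\text{capacity leaving }\mathcal S\ \ge\ \sum_{(i,k)\in\mathcal S}\Bigl(\E_f\bar a_i^k+\frac1T\Bigr).
\label{eq:cut}
\end{align}

A policy \emph{guarantees} $\theta\in(0,1]$ if, for every network, every $T$ and every $\delta>0$, there is a constant $Q$ such that
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{s<t}\Pr\Bigl\{\max_{i,k}q_i^k[s]>Q\Bigr\}\le\delta
\label{eq:stable}
\end{align}
for every initial state and every input that is $T$-sustainable at load $\theta$.

\section{Joint Routing and Scheduling Rules}
\label{sec:rules}

The \emph{view} $v$ of a node lists the lengths of its queues and, for each of them, the lengths at its next hops. The order of these lists is fixed arbitrarily as part of the network. Names of nodes and flows do not appear. We write $|v|$ for the largest entry, and $(x;y)$ for an option from a queue of length $x$ to a queue of length $y$. The option is \emph{downhill} if $x>y$.

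A \emph{local rule} assigns to each view $v$ and battery level $b\ge1$ a probability distribution over idling and the options of nonempty queues. Every ready node draws its decision from this distribution, using fresh independent randomness. A \emph{priority rule} is a local rule that picks a downhill option whenever one exists, and idles otherwise. Nothing is assumed about which downhill option it picks.

\subsection{Certificates}

For a function $\phi$, the $\phi$-pressure of an option $\omega=(x;y)$ is $\Delta\phi(\omega)=\phi(x)-\phi(y)$. Idling has pressure zero. Let $\Pi_\phi(v)\ge0$ be the largest $\phi$-pressure in $v$, idling included. Let $D_\psi(v,b)$ be the expected $\psi$-pressure of the decision of the rule.

A \emph{$\theta$-certificate} is a pair of nondecreasing functions $0\le\psi\le\phi$ on the nonnegative integers such that:
\begin{enumerate}
\item $\phi(0)=0$ and $\phi(x)\to\infty$;
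\item $\phi(x)-\phi(x-1)$ and $\psi(x)-\psi(x-1)$ are $o(\phi(x))$;
\item for every $m$, uniformly over $b$ and over views with at most $m$ options,
\begin{align}
D_\psi(v,b)\ge\theta\,\Pi_\phi(v)-o\bigl(\phi(|v|)\bigr),\quad |v|\to\infty.
\label{eq:certificate}
\end{align}
\end{enumerate}
In terms of prices, $\phi$ is the value of delivering a packet, so $\Pi_\phi$ is the value of a transmission opportunity. A packet in a queue of length $x$ holds a budget $\psi(x)\le\phi(x)$. From it, the packet pays the fraction $\theta$ of the value of each opportunity that it uses. The criterion of \cite{ls,gnt} corresponds to $\psi=\phi$.

\subsection{Backpressure with Energy Harvesting}

Consider the two policies of \cite{source}, with zero routing weights and with true queue lengths in place of the queue multipliers. They choose probabilities $r_\omega$ of total at most one to maximize $\sum_\omega r_\omega(x_\omega-y_\omega-B+b)$, from which the soft policy subtracts $\sum_\omega r_\omega^2$. Comparison with the best single option shows that the expected difference $x-y$ is within $B+1$ of the largest one. Thus $\phi(x)=\psi(x)=x$ is a $1$-certificate for both, whatever the battery size.

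\section{Stability Analysis}
\label{sec:analysis}

We first show that a certificate suffices. For the converse, we construct approximate certificates on bounded ranges of queue lengths and then join them.

\subsection{Sufficiency}

The following is the usual drift argument, with the Lyapunov function built from $\psi$ and the capacity region priced by $\phi$.

\begin{proposition}[Sufficiency]
\label{prop:sufficiency}
A local rule with a $\theta$-certificate guarantees $\theta$.
\end{proposition}
\begin{proof}
Let $\mathcal L(\mathbf q)=\sum_{i,k}\sum_{x<q_i^k}\psi(x)$. Consider a frame that starts from queues $\mathbf q$ and views $v_i$, and put $F=\phi(\max q_i^k)$. Each queue changes by a bounded amount during the frame. By properties 1) and 2), its values under $\phi$ and $\psi$ change by $o(F)$. Node $i$ is ready at least $M_i$ times, so \eqref{eq:certificate} bounds the expected change of $\mathcal L$ by
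\begin{align*}
\sum_{i,k}\psi(q_i^k)\,\E_f\bar a_i^k-\theta\sum_i\Pi_\phi(v_i)\,\E_fM_i+o(F).
\end{align*}
Multiplying the second inequality of \eqref{eq:sustainable} by $\phi(q_i^k)$, summing, and using the first gives
\begin{align*}
\sum_{i,k}\phi(q_i^k)\,\E_f\bar a_i^k+\frac FT\le\theta\sum_i\Pi_\phi(v_i)\,\E_fM_i.
\end{align*}
Since $\psi\le\phi$, the drift is at most $C-F/(2T)$, where $C$ depends on neither the input nor the initial state. Summing over frames bounds the long-run average of $\E F$ by $2TC$. As $\phi\to\infty$, Markov's inequality yields \eqref{eq:stable}.
\end{proof}

\subsection{Certificates on Bounded Ranges}

From now on, the rule is a priority rule. A \emph{pair on $[0,n]$} with error $\delta>0$ and order $m$ consists of nondecreasing functions $0\le\psi\le\phi$ on $\{0,\dots,n\}$ such that $\phi(0)=0$, all increments are at most $\delta$, and
\begin{align}
D_\psi(v,b)\ge\theta\,\Pi_\phi(v)-\delta
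\label{eq:pair}
\end{align}
for all $b$ and all views with $|v|\le n$ and at most $m$ options. Since $\Pi_\phi$ is sublinear in $\phi$, a nonnegative combination of pairs is a pair with the combined error. An \emph{$(n,\eta)$-window} is a pair on $[0,n]$ with $\phi(n)=1$, error $\eta$ and order $m=\lfloor1/\eta\rfloor$.

A \emph{test} is a view, a battery level $b\ge1$, and a marked downhill option of that view. The marked option is the one that a competing policy will use. The next lemma shows that, when no window exists, a number of tests independent of $n$ witnesses this. It uses the sampling of mixed strategies from \cite{ly}.

\begin{lemma}
\label{lem:tests}
For each $\eta\in(0,1/2]$ there are constants $N$ and $N'$ with the following property. Suppose that $n\ge1/\eta$ and that no $(n,\eta)$-window exists. Then there are $N$ tests, each with at most $m=\lfloor 1/\eta\rfloor$ options, and a set $X\subseteq\{0,\dots,n\}$ of size at most $N'$ that contains $0$, $1$, $n$ and all their entries, such that
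\begin{align}
\theta V_j>U_{j'}+\eta/2,\qquad 1\le j\le j'\le J.
\label{eq:gaps}
\end{align}
Here the maximal runs of consecutive integers in $X$ are called blocks $0,\dots,J$, in increasing order, and gap $j$ lies between blocks $j-1$ and $j$. The number $V_j$ is the fraction of tests whose marked option crosses gap $j$. The number $U_j$ is the average, over the tests, of the probability that the decision of the rule crosses gap $j$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the nonempty compact convex set of $(\phi,\psi)$ that meet all requirements of a window except \eqref{eq:pair}. For a test $(v,b,\omega)$ with $|v|\le n$ and at most $m$ options, consider the payoff $\theta\Delta\phi(\omega)-D_\psi(v,b)$. Every element of $\mathcal P$ has a test with payoff above $\eta$. By the minimax theorem, one distribution on tests has expected payoff above $\eta$ against all of $\mathcal P$.

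Under any distribution on tests, the expected payoff equals
\begin{align*}
\sum_{z=1}^n\Bigl(\theta V(z)\bigl[\phi(z)-\phi(z-1)\bigr]-U(z)\bigl[\psi(z)-\psi(z-1)\bigr]\Bigr),
\end{align*}
where $V(z)$ and $U(z)$ are the probabilities that $y<z\le x$ for the marked and the chosen option, respectively. For a single test, each of these has the form $\Pr\{x\ge z\}-\Pr\{y\ge z\}$, a difference of monotone functions with values in $[0,1]$.

Sample means of random monotone functions with values in $[0,1]$ converge uniformly, at a rate independent of $n$. Indeed, split the domain into at most $1+1/\epsilon$ intervals on which the expectation varies by at most $\epsilon$, apply Chebyshev's inequality at their endpoints, and use monotonicity in between. Hence some $N=N(\eta)$ tests reproduce $U$ and $V$ within $\eta/4$. Their average payoff exceeds $\eta/2$ on $\mathcal P$.

Collect their entries together with $0$, $1$ and $n$. Form $X$ by adding all integers between successive elements that differ by less than $1/\eta$. Then $|X|\le(2mN+3)/\eta$, and every remaining gap has length at least $1/\eta$. For $j\le j'$, let $\phi$ rise linearly from $0$ to $1$ across gap $j$, and let $\psi$ do so across gap $j'$. This pair belongs to $\mathcal P$, and its average payoff is $\theta V_j-U_{j'}$.
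\end{proof}

We now turn the tests into a network. The packets that the rule moves must be reused to restore the views, because replacing all of them by new arrivals would exceed the load $\theta$.

\begin{proposition}[Traps]
\label{prop:trap}
Let $\theta\in(0,1]$ and $\eta\in(0,1/2]$. Suppose that, for infinitely many $n$, no $(n,\eta)$-window exists. Then there are a network and a $T$ such that, for infinitely many $n$, some initial state and some input that is $T$-sustainable at load $\theta$ keep a queue at length at least $n-1$ forever. In particular, the rule does not guarantee $\theta$. If the rule is deterministic, one periodic input serves for infinitely many $n$.
\end{proposition}
\begin{proof}
Fix such an $n\ge1/\eta$ and apply Lemma \ref{lem:tests}. The integers $H$ and $R$ below will be large and independent of $n$. For $x\in X$, let $x^-$ and $x^+$ be its predecessor and successor in $X$.

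\emph{The network.} Every queue has a nominal length, which is also its initial length. For each test and each $s\in\mathbb Z_K$, create $H$ test nodes. Their queues have the nominal lengths given by the view, and the $l$-th queue carries flow $l+s$ modulo $K$. For each flow, add the following nodes, each with a single queue of that flow.
\begin{itemize}
\item For each $x\in X\setminus\{0\}$, a \emph{gate} $G_x$ and a \emph{stair} $S_x$ of nominal length $x$. The next hops of $G_x$ are $S_x$, the gate $G_{x^+}$ if $x<n$, and all test queues of the flow with nominal length $x$. The only next hop of $S_x$ is $G_{x^-}$, where $G_0$ is the destination. The stair is \emph{short} if $x^-=x-1$.
\item For each block, with largest element $h\ge1$, a \emph{collector} and a \emph{drain} of nominal length $h$. The next hops of the collector are $G_h$ and the drain. The drain leads to the destination.
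\item For each $y\in X$, $m$ \emph{receivers} of nominal length $y$. Each leads only to the collector of its block.
\end{itemize}
The next hops of each test queue are distinct receivers of its flow, with the lengths that the view prescribes. The receivers are shared by all test nodes.

\emph{The input.} All nodes other than test nodes start with a full battery and harvest one unit in every slot. A node whose test has battery level $b$ starts at level $b-1$ and harvests one unit in the first slot of each frame. In that slot all channels are off. Afterwards, to \emph{pulse} a node is to turn its channel on for one slot. Thus $M_i$ is the number of pulses of node $i$. A queue has a \emph{hole} if it is one packet below its nominal length. Each frame continues as follows, for every flow.

1) Pulse all gates, collectors and receivers $R$ times. They have no downhill option, so they idle.

2) For $x\in X\setminus\{0\}$ in increasing order, pulse $S_x$. It sends to the destination or fills the hole of $G_{x^-}$. If $S_x$ is short, pulse it $R$ more times; it idles, because both ends of its option now have length $x-1$. Then pulse $G_x$, whose only downhill option leads to $S_x$. At the end, fill the hole of $G_n$ with an arrival.

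3) Pulse all test nodes once, in a single slot common to all flows. Each sees the view and battery level of its test, and sends one packet to a receiver.

4) Treat the holes of the test queues in decreasing order of nominal length $x$. For each one, pulse $G_x$. Its downhill options lead exactly to the test queues of nominal length $x$ that have holes, so it fills one of them and acquires a hole itself. Suppose that some receiver, in the block of $x$ or above, is longer than the largest element $h$ of its own block. Take the path from this receiver through its collector and $G_h,S_h,G_{h^-},\dots$ to $G_x$. Pulse the nodes that precede $G_x$ on the path, in reverse order. Test queues above $x$ are already restored, so each pulsed node has exactly one downhill option, which leads to the hole. The net effect is to move one packet from the receiver to $G_x$. If there is no such receiver, fill $G_x$ with an arrival.

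5) For each block $\{u,\dots,h\}$, put $u'=\max\{u-1,0\}<h$. Pulse the drain until its length is $u'$. Pass packets one at a time from the collector through the drain, until the collector also has length $u'$. Then pass the excess of every receiver of the block, one packet at a time, through the collector and the drain. Finally, repeat $h-u'$ times: add an arrival at the collector, pulse it, and add another arrival there. The collector never exceeds $h$, so it never sends to $G_h$.

All queues and batteries are now back at their initial levels, and $G_n$ was never shorter than $n-1$.

\emph{The arrivals.} Fix a flow. Arrivals occur only at gates and collectors. Steps 2 and 5 use at most $2|X|+1$ of them, and step 4 at most $KHN$. Let $C_j$ count the packets of the flow that cross gap $j$ in step 3. It is a sum of independent indicators with mean $HNU_j$, so its variance is at most $HN$. It equals the number of holes created in blocks $\ge j$ minus the number of packets received in those blocks.

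Fix $j\ge1$, and let $j'\ge j$ be the lowest such block that gets an arrival in step 4, if there is one. At its last arrival, each receiver in blocks $\ge j'$ has passed on all but at most $|X|$ of the packets it received. These packets went to holes in blocks $\ge j'$. So step 4 brings at most $C_{j'}+m|X|^2$ arrivals to blocks $\ge j$. The expected number of all arrivals to those blocks is therefore at most
\begin{align}
&HN\max_{j'\ge j}U_{j'}+J\sqrt{HN}+m|X|^2+2|X|+1\nonumber\\
&\qquad\le HN\Bigl(\max_{j'\ge j}U_{j'}+\frac\eta4\Bigr)-1
\label{eq:arrivals}
\end{align}
once $H$ is large.

\emph{Sustainability.} At a test node, give the marked option capacity $\theta(1-\eta/4)$ and every other option capacity $\gamma=\theta\eta/(4m)$. Call the options of gates, collectors, receivers and short stairs \emph{free}. Take $R$ so large that each free option can be given capacity $KHN+2|X|+2$. The remaining nodes have one option and at least one pulse, and we give that option capacity $\theta$.

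We claim that the capacity leaving a nonempty set $\mathcal S$ of queues of one flow exceeds its expected arrivals by at least $\gamma$. This is clear if a free option leaves $\mathcal S$, so assume that none does. If $\mathcal S$ contains no gate, then it contains no collector and has no arrivals. Some option leaves it, because every queue has a path to the destination.

Otherwise, let $j$ be the lowest block with a gate in $\mathcal S$. Following free options, $\mathcal S$ contains every gate of the blocks $\ge j$. Hence $j\ge1$, since free options lead from $G_1$ to the destination. Moreover, $\mathcal S$ contains all test queues of the flow in these blocks, and no collector or receiver of a lower block. So the $HNV_j$ marked options of the flow that cross gap $j$ leave $\mathcal S$. Their capacity is at least $HN(\theta V_j-\eta/4)$, and \eqref{eq:gaps} and \eqref{eq:arrivals} prove the claim.

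The size of the network and the number of slots used are bounded independently of $n$. Pad the frames with silent slots to a common length $T$ that exceeds the number of queues divided by $\gamma$. Then \eqref{eq:cut} holds. Only finitely many networks occur, so one of them occurs for infinitely many $n$. For a deterministic rule all frames are identical, and there are also only finitely many possible inputs.
\end{proof}

\subsection{Joining the Windows}

Windows for different $n$ need not agree. The next lemma shows that the rule determines them up to a constant factor. It measures a long interval by copies of a short one, as is done with standard sequences in measurement theory \cite{klst}.

\begin{lemma}
\label{lem:compare}
Suppose that the rule is deterministic or that $\theta>1/2$. There is a constant $C_0\ge1$, depending only on $\theta$, with the following property. Let $(\phi,\psi)$ and $(\tilde\phi,\tilde\psi)$ be pairs on $[0,n]$ of order at least two, with errors $\delta$ and $\tilde\delta$ and with $\phi(n),\tilde\phi(n)>0$. Then, for all $x\le n$,
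\begin{align}
\frac{\tilde\phi(x)}{\tilde\phi(n)}\le C_0\biggl(\frac{\phi(x)+\delta}{\phi(n)}+\frac{\tilde\delta}{\tilde\phi(n)}\biggr).
\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
We may assume that $x\ge1$. Put $u=\phi(x)+\delta$ and fix $A>1/\theta$. In the randomized case, take $A$ so large that $\rho=(A+1)/(\theta A-1)<2$. Choose greedily $0=y_0<\dots<y_L\le n$ so that each option $\omega_l=(y_l;y_{l-1})$ has $Au\le\Delta\phi(\omega_l)\le(A+1)u$, and
\begin{align}
\phi(n)\le(L+1)(A+1)u.
\label{eq:count}
\end{align}
Consider the view with two queues whose options are $\omega_l$ and $(x;0)$. Let $p_l$ be the probability that the rule picks $\omega_l$ at full battery. Since $\psi(x)+\delta\le u$, \eqref{eq:pair} gives
\begin{align*}
p_l\,\Delta\psi(\omega_l)\ge(\theta A-1)u>0.
\end{align*}
Let $L'$ count the $l$ with $p_l\ge1/2$. For a deterministic rule every $p_l$ is one, so $L'=L$. For a randomized rule, summing the resulting bounds on $\Delta\psi(\omega_l)$ gives $(2L-L')(\theta A-1)u\le\psi(n)\le\phi(n)$. By \eqref{eq:count}, $L'+2\ge(2-\rho)(L+1)$. In both cases $L'+2\ge c\,\phi(n)/u$ for some $c=c(\theta)>0$.

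Now apply \eqref{eq:pair} to the second pair at these $L'$ views. It gives $\Delta\tilde\psi(\omega_l)\ge\kappa\tilde\phi(x)-\tilde\delta$, where $\kappa=\theta$ in the deterministic case and $\kappa=\theta-1/2$ in the randomized case. These pressures sum to at most $\tilde\phi(n)$, and also $\kappa\tilde\phi(x)\le\tilde\phi(n)$. Hence $(L'+2)(\kappa\tilde\phi(x)-\tilde\delta)\le3\tilde\phi(n)$, which implies \eqref{eq:compare}.
\end{proof}

This comparability allows one window to be faded slowly into the next.

\begin{proposition}[Global Potentials]
\label{prop:glue}
Suppose that the rule is deterministic or that $\theta>1/2$. If, for every $\eta\in(0,1/2]$, an $(n,\eta)$-window exists for all large $n$, then the rule has a $\theta$-certificate.
\end{proposition}
\begin{proof}
For all large $n$, choose $(n,\eta_n)$-windows $(\phi_n,\psi_n)$ with $\eta_n$ nonincreasing and tending to zero. Put $C=5C_0^2$, and take $n_0$ with $\epsilon_0:=\eta_{n_0}^{1/6}\le1/(9C)$. Let $n_{l+1}$ be the least $n>n_l$ with $\phi_n(n_l)\le\epsilon_l^3$. It exists because $\phi_n(n_l)\le n_l\eta_n$. Put $\epsilon_{l+1}=\max\{\eta_{n_{l+1}}^{1/6},\epsilon_l/2\}$. Then $\epsilon_l\downarrow0$, $\epsilon_l\le2\epsilon_{l+1}$, and $\eta_n\le\epsilon_l^6$ for $n\ge n_l$.

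For $n=n_{l+1}$, minimality and Lemma \ref{lem:compare} on $[0,n-1]$ give
\begin{align*}
\epsilon_l^3<\phi_{n-1}(n_l)\le C_0\bigl(2\phi_n(n_l)+3\epsilon_l^6\bigr),
\end{align*}
so $\phi_n(n_l)\ge\epsilon_l^3/(4C_0)$. Set $c_0=1$ and $c_{l+1}=c_l/\epsilon_l^3$. Let $(f_l,\hat f_l)=c_l(\phi_{n_l},\psi_{n_l})$, extended as constants beyond $n_l$. Its error $\delta_l=c_l\eta_{n_l}$ satisfies $\delta_l,\delta_{l+1}\le\epsilon_l^3c_l$, and
\begin{align}
c_l/(4C_0)\le f_{l+1}(n_l)\le c_l=f_l(n_l).
\label{eq:match}
\end{align}
By Lemma \ref{lem:compare} again, on $[0,n_l]$ we have
\begin{align}
f_l\le C(f_{l+1}+\epsilon_l^3c_l),\qquad f_{l+1}\le C(f_l+\epsilon_l^3c_l).
\label{eq:overlap}
\end{align}

For $l\ge1$, let $w_l(s)$ equal one on $[\epsilon_{l-1}c_{l-1},\epsilon_lc_l]$, vanish outside $(\epsilon_{l-1}^2c_{l-1},c_l)$, and be linear in $\log s$ on the two remaining intervals. As a function of $\log s$, it is Lipschitz with constant $\lambda_l=1/\log(1/\epsilon_{l-1})\to0$. Let $\Gamma_l(s)=\int_0^sw_l$. Since $\int_0^t\log(t/s)\,ds=t$,
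\begin{align}
|\Gamma_l(s)-w_l(t)s|\le\lambda_lt,\qquad 0\le s\le t.
\label{eq:linear}
\end{align}
In particular, $\Gamma_l\le\lambda_lc_l$. Define
\begin{align*}
\phi=\sum_{l\ge1}\Gamma_l\circ f_l,\qquad \psi=\sum_{l\ge1}\Gamma_l\circ\hat f_l .
\end{align*}
These functions are nondecreasing, vanish at zero, and satisfy $\psi\le\phi$.

Let $z\in(n_{l-1},n_l]$, $t=f_l(z)$ and $t'=f_{l+1}(z)$, and let $l\to\infty$. By \eqref{eq:match}, $t\ge c_{l-1}/(4C_0)$. By \eqref{eq:overlap} and $\epsilon_l^3c_l\le c_{l-1}$, we have $t'=O(t)$. The terms with index $j<l$ sum to at most $\sum_{j<l}\lambda_jc_j=o(t)$. Those with $j\ge l+2$ vanish on $[0,z]$, because
\begin{align*}
f_j(n_{j-2})&\le C(c_{j-2}+\epsilon_{j-1}^3c_{j-1})\\
&\le9C\epsilon_{j-1}^3c_{j-1}\le\epsilon_{j-1}^2c_{j-1}.
\end{align*}
Therefore \eqref{eq:linear} gives, uniformly on $[0,z]$,
\begin{align}
(\phi,\psi)=w_l(t)(f_l,\hat f_l)+w_{l+1}(t')(f_{l+1},\hat f_{l+1})+o(t).
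\label{eq:blend}
\end{align}
The combination on the right is a pair on $[0,z]$ whose order tends to infinity. Its error is $o(t)$, since $\delta_l\le\epsilon_{l-1}^3c_{l-1}$, and $w_{l+1}(t')>0$ implies $\delta_{l+1}\le\epsilon_lt'$.

It remains to show that $t=O(\phi(z))$. If $t\le\epsilon_l^{1/2}c_l$, then $w_l(t)\ge1/2$. Otherwise \eqref{eq:overlap} gives $c_l\ge t'\ge t/(2C)\ge\epsilon_lc_l$ for large $l$, so $w_{l+1}(t')=1$. In both cases \eqref{eq:blend} gives the bound. Thus $\phi(z)\to\infty$. The increments at $z$, and the error in \eqref{eq:certificate} for views with $|v|=z$, are $o(\phi(z))$.
\end{proof}

We can now state the main result.

\begin{theorem}[Worst-Case Throughput]
\label{thm:main}
Consider a deterministic priority rule and $\theta\in(0,1]$, or a randomized priority rule and $\theta\in(1/2,1]$. The rule guarantees $\theta$ if and only if it has a $\theta$-certificate. If a deterministic rule has none, then there are a network and a periodic input, sustainable at load $\theta$, such that for every $Q$ some initial state keeps a queue longer than $Q$ forever.
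\end{theorem}
\begin{proof}
A certificate suffices by Proposition \ref{prop:sufficiency}. If there is none, Proposition \ref{prop:glue} gives an $\eta$ for which windows fail to exist for infinitely many $n$. Proposition \ref{prop:trap} then applies.
\end{proof}

\begin{remark}
At $\theta=1$ the two potentials merge. The view with the single option $(x;0)$ gives $\psi(x)\ge\phi(x)-o(\phi(x))$, so we may take $\psi=\phi$. A priority rule therefore guarantees the whole region exactly when it asymptotically maximizes the pressure of one potential. Proposition \ref{prop:two} shows that one potential no longer suffices at any $\theta<1$.
\end{remark}

\begin{remark}
For randomized rules and $\theta\le1/2$, we prove only that windows are necessary and that a certificate is sufficient. Lemma \ref{lem:compare} fails in that range: a fair coin flip between the backpressure rules of the potentials $x$ and $x^2$ has both as $1/2$-certificates. Also, the traps use the requirement that $Q$ not depend on the initial state. For the rules of Section \ref{sec:index}, the queues grow without bound even from an empty network.
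\end{remark}

\section{Explicit Guarantees}
\label{sec:explicit}

\subsection{Homogeneous Link Weights}
\label{sec:index}

Let $h$ be continuous on $[0,1]$ and positive on $[0,1)$, with $h(1)=0$. An \emph{index rule} is a priority rule that picks a downhill option with the largest weight $W(x;y)=x\,h(y/x)$, breaking ties in any way. Weights of any positive degree of homogeneity reduce to this form by taking a root. Define
\begin{align}
g_\alpha(s)=\frac{1-s^\alpha}{h(s)^\alpha},\qquad
\theta_h=\sup_{\alpha>0}\ \frac{\inf_{0\le s<1}g_\alpha(s)}{\sup_{0\le s<1}g_\alpha(s)}.
\label{eq:formula}
\end{align}
The ratio is positive only if $h(s)^\alpha$ is comparable to $1-s$, which happens for at most one $\alpha$. Note that
\begin{align}
x^\alpha-y^\alpha=W(x;y)^\alpha g_\alpha(y/x).
\label{eq:power}
\end{align}

Let $\mathcal P_1$ be the set of nondecreasing $0\le\psi\le\phi$ on the real interval $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. It is convex, and compact under pointwise convergence. A \emph{preference} is a pair $(\omega,\omega')$ of downhill options with entries in $[0,1]$ and $W(\omega)>W(\omega')$. Scale invariance reduces the potentials to powers.

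\begin{lemma}
\label{lem:power}
If $\theta>0$ and some element of $\mathcal P_1$ satisfies $\Delta\psi(\omega)\ge\theta\Delta\phi(\omega')$ for every preference, then $\theta\le\theta_h$.
\end{lemma}
\begin{proof}
These elements form a nonempty compact convex set $\mathcal C$. Fix $\lambda\in(0,1)$. Since $h$ is continuous and $h(1)=0$, we can split $[0,1]$ into finitely many intervals, say $L_\lambda$, each of weight below $W(\lambda;0)$. Summing the corresponding inequalities gives $\phi(\lambda)\ge\psi(\lambda)\ge\theta/L_\lambda$ on $\mathcal C$. Thus
\begin{align*}
(\phi,\psi)\mapsto\bigl(\phi(\lambda\,\cdot),\psi(\lambda\,\cdot)\bigr)/\phi(\lambda)
\end{align*}
maps $\mathcal C$ continuously into itself. It has a fixed point by the Schauder--Tychonoff theorem.

At the points $x=\lambda^j$, $j\ge0$, the fixed point has $\phi(x)=x^\alpha$ and $\psi(x)=\kappa x^\alpha$, for some $\alpha\ge0$ and $\kappa\in[0,1]$. Take $\lambda=2^{-1/r}$ and let the integer $r$ grow. The exponents stay bounded, because $\phi(1/2)\ge\theta/L_{1/2}$. By monotonicity, a subsequence converges to an element of $\mathcal C$ that equals $(x^\alpha,\kappa x^\alpha)$ on $(0,1]$.

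The preference of $(1;1/2)$ over $(x;0)$, for small $x$, excludes $\alpha=0$. Given $s,s'\in[0,1)$, take preferences $((x;sx),(x';s'x'))$ whose weight ratio tends to one. Then \eqref{eq:power} gives $g_\alpha(s)\ge\theta g_\alpha(s')$.
\end{proof}

\begin{theorem}[Index Rules]
\label{thm:index}
An index rule guarantees every $\theta\in(0,\theta_h]$. For every $\theta\in(\theta_h,1]$, there are a network with two flows and an i.i.d.\ input, sustainable at load $\theta$, such that, starting from empty queues, all queues grow linearly with positive probability.
\end{theorem}
\begin{proof}
If $\theta_h>0$, then \eqref{eq:power} shows that $\phi=\psi=x^\alpha$, with the maximizing $\alpha$, is a $\theta_h$-certificate. This proves the first claim.

Let $\theta>\theta_h$. By Lemma \ref{lem:power} and compactness, there are finitely many preferences whose inequalities no element of $\mathcal P_1$ satisfies simultaneously. The minimax theorem gives them rates $\nu\ge0$ such that $\sum\nu\,[\theta\Delta\phi(\omega')-\Delta\psi(\omega)]>0$ on $\mathcal P_1$. Let $U(z)$ and $V(z)$ be the total rates of the options $\omega$ and $\omega'$, respectively, that have $y<z\le x$. Taking $\phi$ and $\psi$ to be the indicators of $[z,1]$ and $[z',1]$ yields
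\begin{align}
\theta V(z)>\bar U(z):=\max_{z'\ge z}U(z'),\qquad 0<z\le1.
\label{eq:cover}
\end{align}
Let $X$ consist of $0$, $1$ and all entries of these preferences. To the options $\omega$, add a filler option between each two successive points of $X$, with rate $\bar U-U$ on that interval. Since $\bar U$ is nonincreasing, the result is a flow on $X$ toward $0$ with nonnegative supplies, which total $\bar U(z)$ on $[z,1]$. Decompose it into paths $P$ with rates $\nu_P>0$.

\emph{The network.} For each of the two flows, create the following nodes, where $\gamma>0$ is small.
\begin{itemize}
\item For each path $x_0>x_1>\dots>0$, a chain with one node per hop. The node of the hop $(x_j;x_{j+1})$ has a queue of nominal length $x_j$, which leads only to the next queue of the chain, or to the destination after the last hop. If the hop comes from a preference with $\omega'=(x';y')$, the node also has a \emph{side queue} of the other flow. This queue has nominal length $(1+2\gamma)x'$ and leads only to gate $y'$ of its flow, where gate $0$ is the destination.
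\item For each $z\in X\setminus\{0\}$, a gate of nominal length $(1+\gamma)z$. It leads to all side queues of its flow with $x'\ge z$. By \eqref{eq:cover}, at least one of them has $y'<z$.
\item For each path, a source of nominal length $x_0$. It leads to the first queue of the chain and to gate $x_0$.
\end{itemize}
Choose $\gamma$ so that, at nominal lengths, each chain option has a strictly larger weight than the side option at its node, and so that $\theta(1-\gamma)V>\bar U$.

Every node harvests one unit per slot. Gates and sources are always on. The chain nodes of $P$ are on with probability $\nu_P$. The source of $P$ gets a packet with probability $\nu_P+2\epsilon x_0$, and the first queue of its chain gets none. Every other queue gets a packet with probability $\epsilon$ times its nominal length. All these events are independent.

\emph{Sustainability.} We work with rates per slot and first let $\epsilon=0$. Give side options capacity $\theta(1-\gamma)\nu_P$ and chain options capacity $\theta\gamma\nu_P$. Split $\theta$ equally among the options of each gate and source. Scale all $\nu_P$ down by a common factor until each such share exceeds the total arrival rate.

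It remains to consider a nonempty set $\mathcal S$ of queues of one flow that no gate or source option leaves. If it has no gate, it has no source and no arrivals, and some option leaves it. Otherwise, let $z$ be its lowest gate. Its sources have $x_0\ge z$, so its arrival rate is at most $\bar U(z)$. The side options with $y'<z\le x'$ leave it, with capacity $\theta(1-\gamma)V(z)>\bar U(z)$. All cut inequalities are strict, so they persist for a small $\epsilon>0$, and \eqref{eq:cut} holds for large $T$.

\emph{Growth.} In a narrow open cone around the vector of nominal lengths, gates idle, chain nodes serve their chain queues, and sources can send only to their chains. Let $Z$ be the length of a source minus that of the first queue of its chain. In one slot, $Z$ gains at most two from an arrival and a chain departure, and loses two exactly when $Z\ge1$. So it stays in $\{-1,0,1,2\}$ if it starts there. Replace these two queues by their sum. Inside the cone, the resulting vector is a random walk with i.i.d.\ bounded steps, whose mean is $\epsilon$ times its nominal value.

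Start from $n$ times the nominal lengths, rounded down. By the strong law of large numbers, with probability tending to one as $n\to\infty$, the process never leaves the cone and grows linearly. This starting state is reached from empty queues with positive probability. Indeed, keep the chain nodes off, and fill the side queues, then the gates and the later chain queues, and finally the sources, which share their packets equally with the first chain queues.
\end{proof}

For example, the weight $(x-y)x^\beta$ with $\beta>-1$ has $\alpha=1+\beta$ and $g_\alpha(s)=(1-s^\alpha)/(1-s)$. This function is monotone, with limits $1$ and $\alpha$ at the endpoints. The largest guaranteed fraction is therefore $\min\{1+\beta,\,1/(1+\beta)\}$. In general, $\theta_h=1$ exactly when $W^\alpha$ is a multiple of $x^\alpha-y^\alpha$ for some $\alpha>0$.

\subsection{Proportional Sampling}

The soft policy of \cite{source} randomizes only among options whose pressures differ by a bounded amount. Randomizing more widely has a cost. For each queue $k$ of a node, let $d_k$ be the positive part of its largest difference $x-y$. \emph{Proportional sampling} is the priority rule that picks queue $k$ with probability proportional to $d_k$ and sends to a shortest next hop.

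\begin{corollary}
With inputs that may react to past decisions, the largest fraction guaranteed by proportional sampling is $\theta_K=2/(1+\sqrt K)$.
\end{corollary}
\begin{proof}
Scale the largest $d_k$ to one. Then $\sum_k(d_k^2-\theta_Kd_k)\ge1-\theta_K-(K-1)\theta_K^2/4=0$. Hence $\phi=\psi=x$ is a $\theta_K$-certificate.

Suppose that $\theta$ is guaranteed. Fix integers $0<p<p'$ and put $s=p/p'$. For small $\eta$, Proposition \ref{prop:trap} gives an $(n,\eta)$-window with $n$ a large multiple of $pp'$. Form a view with $K$ queues, each with one option. The first option is a uniformly random cell of the partition of $[0,n]$ into $p$ equal parts. The others are uniformly random cells of its partition into $p'$ equal parts. Averaging \eqref{eq:pair} and using $\psi(n)\le1$ gives
\begin{align*}
\frac{1+(K-1)s^2}{1+(K-1)s}\ge\theta-p\eta.
\end{align*}
Letting $\eta\to0$ and then $s\to1/(1+\sqrt K)$ yields $\theta\le\theta_K$.
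\end{proof}

\subsection{The Need for Two Potentials}

The two examples above are certified by a single potential. This is not possible in general.

\begin{proposition}
\label{prop:two}
For every $\epsilon\in(0,1)$, some deterministic priority rule guarantees $1/(1+2\epsilon)$ but has no $\theta$-certificate with $\psi=\phi$ for any $\theta>0$.
\end{proposition}
\begin{proof}
Let $\omega_j=(2^j+j;2^j)$ for $j\ge1$. If a view contains some $\omega_j$ and all its differences $x-y$ are at most $\epsilon2^j$, the rule picks such an option. Otherwise it follows classical backpressure. Let $R_j$ rise linearly from $0$ to $\epsilon2^j$ on $[2^j,2^j+j]$ and be constant elsewhere. Then $\sum_jR_j(x)\le2\epsilon x$, and the increments of this sum are $o(x)$. So $\phi(x)=x$ and $\psi(x)=(x+\sum_jR_j(x))/(1+2\epsilon)$ form a $1/(1+2\epsilon)$-certificate.

Now suppose that $(\chi,\chi)$ is a $\theta$-certificate. Put $n=2^j+j+1$ and let $j\to\infty$. The range $[0,2^j]$ contains $\lfloor2^j/(j+2)\rfloor$ nonoverlapping intervals of length $j+2$, so one of them has $\chi$-pressure $o(\chi(n))$. In a view with two queues, the rule prefers it to $(n;2^j)$. Hence $\Delta\chi(\omega_j)\le\chi(n)-\chi(2^j)=o(\chi(n))$.

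Next, split $[0,n]$ into $L=\lceil2/\epsilon\rceil$ nearly equal intervals. For large $j$, their lengths lie in $(j,\epsilon2^j]$. One of them has pressure at least $\chi(n)/L$, and the rule prefers $\omega_j$ to it. Hence $\Delta\chi(\omega_j)\ge(\theta/L-o(1))\chi(n)$, a contradiction.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that the fraction of the capacity region guaranteed by a deterministic priority rule, uniformly in the initial state, is determined by an inequality between two potentials at a single node. The same holds for randomized priority rules above one half, against inputs that may react. For continuous homogeneous weights that vanish at equal queue lengths, the potentials reduce to one power function, and the resulting formula is tight under i.i.d.\ inputs. The characterization remains open for randomized rules at or below one half, and for rules that may idle or send to longer queues. Idling at low battery levels is of particular interest for energy harvesting, since a converse would then have to price the stored energy as well.

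\begin{thebibliography}{17}
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.
\bibitem{ggt} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Control of wireless networks with rechargeable batteries,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, no. 2, 2010.
\bibitem{hn} L. Huang and M. J. Neely, ``Utility optimal scheduling in energy-harvesting networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, no. 4, 2013.
\bibitem{source} M. Calvo-Fullana, C. Ant\'on-Haro, J. Matamoros, and A. Ribeiro, ``Stochastic routing and scheduling policies for energy harvesting communication networks,'' arXiv:1711.00745, 2017.
\bibitem{esp} A. Eryilmaz, R. Srikant, and J. R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Netw.}, vol. 13, no. 2, 2005.
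\bibitem{leonardi} E. Leonardi, ``Throughput optimal scheduling policies in networks of constrained queues,'' \emph{Queueing Syst.}, vol. 78, pp. 197--223, 2014.
\bibitem{wzk} G. Wunder, C. Zhou, and M. Kasparick, ``Stability and cost optimization in controlled random walks using scheduling fields,'' arXiv:1301.1917, 2013.
\bibitem{ls} X. Lin and N. B. Shroff, ``The impact of imperfect scheduling on cross-layer congestion control in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 14, no. 2, 2006.
\bibitem{gnt} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol. 1, no. 1, 2006.
\bibitem{zw} C. Zhou and G. Wunder, ``A fundamental characterization of stability in broadcast queueing systems,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{le} B. Li and A. Eryilmaz, ``Exploring the throughput boundaries of randomized schedulers in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 20, no. 4, 2012.
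\bibitem{bdw} M. Bramson, B. D'Auria, and N. Walton, ``Stability and instability of the MaxWeight policy,'' arXiv:1909.10825, 2019.
\bibitem{jls} C. Joo, X. Lin, and N. B. Shroff, ``Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 17, no. 4, 2009.
\bibitem{roughgarden} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol. 62, no. 5, 2015.
\bibitem{aqt} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol. 48, no. 1, 2001.
\bibitem{ly} R. J. Lipton and N. E. Young, ``Simple strategies for large zero-sum games with applications to complexity theory,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{klst} D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky, \emph{Foundations of Measurement}, vol. I. Academic Press, 1971.
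\end{thebibliography}

\end{document}
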